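# Efficient penalties for rich collections of Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract** For collections with many models per dimension, Birgé and Massart proposed to measure a selection procedure against the risk of the best least squares estimator of a given dimension. We ask whether this benchmark can be reached. We construct a data-driven penalty that reaches it, for every finite collection of linear models, with a leading constant arbitrarily close to one and a remainder that depends neither on the signal nor on the ambient dimension. For variable selection among $N$ arbitrary regressors with known noise level $\varepsilon$, the procedure is asymptotically efficient as soon as the benchmark exceeds $\varepsilon^2\log^5N$. No deterministic function of the dimension has this property, and twice the minimal penalty can miss the benchmark by a factor of order $\log N$. We also show that no estimator reaches the benchmark up to universal constants.

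**Keywords** Model selection · Best subset selection · Minimal penalty · Oracle inequality · Asymptotic efficiency

**Mathematics Subject Classification** Primary 62G05 · Secondary 62J05 · 62C20

## 1 Introduction

This paper deals with the choice of a dimension in the Gaussian framework of Birgé and Massart [7, 8]. One observes

$$Y=s+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,I_n),\tag{1}$$

where $s\in\mathbb R^n$ is unknown and $\varepsilon$ is known. A finite collection $\{S_m,\ m\in\mathcal M\}$ of distinct linear subspaces is given, with dimensions $D_m$ and orthogonal projectors $\Pi_m$. Our general bounds do not involve $n$, so they also apply to finite collections in a Hilbert space.

### 1.1 A benchmark for rich collections

Let $\mathcal M_D=\{m: D_m=D\}$ and $U_D=\bigcup_{m\in\mathcal M_D}S_m$. Throughout, $D$ ranges over the dimensions present in the collection. Let $\hat s_D(y)$ be a point of $U_D$ closest to $y$, ties being broken by a fixed ordering of $\mathcal M$, and write $\hat s_D=\hat s_D(Y)$. A penalty depending on the dimension selects

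$$\hat D\in\operatorname*{argmin}_D\left\{\|Y-\hat s_D\|^2+\operatorname{pen}(D)\right\}.\tag{2}$$

We measure the richness of the collection by

$$w_D=1+D+\log|\mathcal M_D|,\qquad \Lambda=\max_D\frac{w_D}{D+1},\qquad \rho(s)=\min_D\left\{\frac{d^2(s,U_D)}{\varepsilon^2}+w_D\right\}.$$

In *variable selection* the models are the spans of all subsets of $N$ given vectors. Then $\hat s_D$ is the best subset estimator of size $D$, and $\Lambda\le1+\log N$.

The penalties of [7, 8] give a risk bounded by $C\varepsilon^2\rho(s)$. This may exceed the risk of the best single model by a factor of order $\Lambda$, and in variable selection that factor is unavoidable. For this reason, Sect. 4.3 of [8] introduces another target. Setting

$$R_D(s,\sigma)=\mathbb E\left[\|\hat s_D(s+\sigma\xi)-s\|^2\right],$$

it is

$$B(s)=\min_D R_D(s,\varepsilon).\tag{3}$$

The authors hoped that a suitable penalty would come close to (3), and Lebarbier [14] used it to calibrate penalties by simulation. It does not seem to have been asked whether (3) is attainable for a general collection, by a penalty or by any other method. The bound $C\varepsilon^2\rho(s)$ does not decide this, since $B(s)$ can be smaller by a factor of order $\log N$.

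### 1.2 Some remarks on earlier work

When there are few models per dimension, Mallows' penalty $2\varepsilon^2D$ is asymptotically efficient (Shibata [20]) and is twice the minimal penalty [8]. Arlot and Massart [3] described the minimal penalty as an expected gain in empirical risk, and suggested grouping the models of a rich collection by dimension. Optimal penalties for rich collections are listed among the open problems in Arlot's survey [2, Sect. 8.3.4].

Choosing among the $\hat s_D$ is a problem of estimator selection. Leading constant one is known for projection and affine estimators (Leung and Barron [15], Bellec [5]). Bellec and Zhang [6] analyse tuning by Stein's unbiased risk estimate for Lipschitz estimators. The maps $\hat s_D$ are discontinuous, however, and their jumps contribute to their degrees of freedom (Tibshirani [23], Mikkelsen and Hansen [16]). Baraud, Giraud and Huet [4] allow arbitrary estimators, but their bound retains the complexity term $w_D$.

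Estimating the risk of a subset estimator by adding noise goes back to Breiman [10]; see also Ye [24] and Efron [13]. Tian [22] and Oliveira, Lei and Tibshirani [18] obtain in this way unbiased estimates of the risk at an increased noise level. Penalties built from the gain of refitting on a resample appear in Cavanaugh and Shumway [11], Shibata [21] and Arlot [1]. Our penalties belong to this family. We also use the classical splitting of $Y$ into two independent observations (Nemirovski [17]). We know of no earlier bound that compares a selected $\hat s_{\hat D}$ with (3), with leading constant near one, for general rich collections.

### 1.3 Reaching the benchmark

Our main result is that, for every collection and every $\theta\in(0,1)$, an explicit data-driven penalty satisfies

$$\mathbb E_s\left[\|\hat s_{\hat D}-s\|^2\right]\le\frac{1+2\theta}{1-\theta}\,B(s)+C(\theta)\,\varepsilon^2\Lambda^4\log^3(2\Lambda)\qquad\text{for all } s.$$

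No assumption is made on the signal or on the geometry of the models. The penalty is essentially twice the rate at which the fit improves when fresh noise enters the data. So the factor two of [8] remains correct for rich collections, provided that the quantity being doubled is measured near the unknown signal.

The penalties and risk bounds are given in Sect. 2. Section 3 shows that the penalty has to depend on the data and that the remainder has to grow with $\Lambda$. The proofs are in Sect. 4 and the Appendix.

## 2 Data-driven penalties and their risk bounds

Let $Y'$ be a random perturbation of $Y$. The average gain from refitting on $Y'$ is

$$G_D(Y')=\mathbb E\left[\,\|Y'-\hat s_D(Y)\|^2-\|Y'-\hat s_D(Y')\|^2\ \middle|\ Y\right]\ \ge0.\tag{4}$$

Below, $Z$ and $Z'$ are standard Gaussian vectors, independent of each other and of $Y$.

### 2.1 Adding noise

We start with $Y_\delta=Y+\varepsilon\sqrt{2\delta+\delta^2}\,Z$, whose noise level is $(1+\delta)\varepsilon$.

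**Theorem 1** *Let $\theta\in(0,1)$, $\delta\in(0,1]$ and*

$$\operatorname{pen}(D)=\delta^{-1}\left[G_D(Y_\delta)+32\,\theta^{-1}\varepsilon^2\log(D+2)\right].$$

*Then, for every collection and every $s$,*

$$(1-\theta)\,\mathbb E_s\left[\|\hat s_{\hat D}-s\|^2\right]\le\min_D\left\{R_D\big(s,(1+\delta)\varepsilon\big)+\frac{16\varepsilon^2}{\theta\delta}\big[1+2\log(D+2)\big]\right\}.\tag{5}$$

*Remarks* i) If there is a single model of dimension $D$, then $G_D(Y_\delta)/\delta=(2+\delta)\varepsilon^2D$, which tends to Mallows' penalty as $\delta\to0$. In general, the mean of $G_D(Y_\delta)/\delta$ is $(2+\delta)\varepsilon^2$ times a difference quotient of $\sigma^2\mapsto\mathbb E\|\hat s_D(s+\sigma\xi)\|^2$. At $s=0$ this quotient equals $\mathbb E\max_{m\in\mathcal M_D}\|\Pi_m\xi\|^2$, the fit to pure noise that the minimal penalty is designed to offset.

ii) The number of models does not appear in (5). Theorem 3 will show that the order $1/\delta$ of the remainder is optimal. Ordinary hold-out gives a similar bound for an estimator computed from $Y_\delta$, whereas (5) concerns the estimator computed from $Y$.

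iii) Theorem 1 does not yet answer our question, because the risk may rise abruptly with the noise level. Let $a$ be large and $M=\lfloor e^{a^2/8}/a\rfloor$. In $\mathbb R\times\mathbb R^M$, take the lines spanned by $s=(t,0)$ and by $(t,ae_i)$, $i\le M$, where $(e_i)$ is the canonical basis. As $t\to\infty$,

$$R_1(s,\sigma)\to\sigma^2+a^2\,\mathbb P\left[\sigma\max_{i\le M}\xi_i>a/2\right].$$

This limit is at most $2$ for $\sigma=1$, but at least of order $a^2$ for $\sigma\ge1+9a^{-2}\log a$. With $\varepsilon=1$, the right-hand side of (5) is therefore at least of order $\rho(s)/\log\rho(s)$ for every $\delta$. Abrupt transitions also occur in sparse regression with Gaussian design [19].

### 2.2 Replacing noise

To work at the true noise level, we remove approximately as much noise as we add. The vectors $Y^\pm=Y\pm\varepsilon Z$ are independent. From the first we compute a pilot estimator

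$$\bar s=\Pi_{\bar m}Y^+,\qquad \bar m\in\operatorname*{argmin}_m\left\{\|Y^+-\Pi_mY^+\|^2+24\,\varepsilon^2w_{D_m}\right\},\tag{6}$$

and we set

$$\widetilde Y_\delta=Y-\delta\,(Y^--\bar s)+\varepsilon\sqrt{2\delta(1-\delta)}\,Z'.$$

The pilot need not be efficient, since its error is multiplied by $\delta$. The penalty chooses $\delta$ by itself.

**Theorem 2** *Let $\theta\in(0,1)$ and*

$$\operatorname{pen}(D)=\min_{\delta\in\{1/2,\,1/4,\,\dots\}}\ \delta^{-1}\left[G_D(\widetilde Y_\delta)+32\,\theta^{-1}\varepsilon^2\log\frac{D+2}{\delta}\right].\tag{7}$$

*There is a universal constant $C$ such that, for every collection and every $s$,*

$$(1-\theta)\,\mathbb E_s\left[\|\hat s_{\hat D}-s\|^2\right]\le\min_D\left\{(1+\theta)R_D(s,\varepsilon)+\frac{C\varepsilon^2}{\theta}\,\rho(s)^{2/3}\log\big[(D+2)\rho(s)\big]\right\}.\tag{8}$$

The minimum in (7) is attained because $G_D\ge0$. The quantity $\rho(s)$, which is the leading term of the classical bound, now appears only in the remainder and with an exponent smaller than one. This allows us to eliminate it.

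**Corollary 1** *With the penalty (7) and a universal constant $C$,*

$$(1-\theta)\,\mathbb E_s\left[\|\hat s_{\hat D}-s\|^2\right]\le(1+2\theta)B(s)+C\varepsilon^2\theta^{-5}\Lambda^4\log^3(2\Lambda/\theta).\tag{9}$$

*Proof* Let $D$ attain (3) and put $b=1+B(s)/\varepsilon^2$. We have $d^2(s,U_D)\le B(s)$, and Lemma 3 gives $D\le32\Lambda(b-1)$. Hence $D+2\le32\Lambda b$ and $\rho(s)\le33\Lambda^2b$. The remainder in (8) is thus at most $C_1\varepsilon^2r(b)/\theta$, where $C_1$ is universal and

$$r(b)=(\Lambda^2b)^{2/3}\log(e^3\Lambda b).$$

On $[1,\infty)$, $r$ increases and $r(b)/b$ decreases. If $b_0=C_2\theta^{-6}\Lambda^4\log^3(2\Lambda/\theta)$ with a large enough universal $C_2$, then $C_1r(b_0)\le\theta^2b_0$. It follows that $C_1r(b)/\theta\le\theta(b+b_0)$ for every $b\ge1$, which proves (9). □

### 2.3 Applications

If $|\mathcal M_D|\le e^{\alpha D}$ for all $D$, as when pruning a fixed binary tree, then $\Lambda\le1+\alpha$. The benchmark is reached with any leading constant larger than one and a remainder of order $\varepsilon^2$.

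For variable selection, take $\theta=1/\log\log N$. Then (9) gives

$$\limsup_{N\to\infty}\ \sup\ \frac{\mathbb E_s\left[\|\hat s_{\hat D}-s\|^2\right]}{B(s)}\le1,\tag{10}$$

where the supremum is over all $n$, all designs with $N$ variables and all $s$ with $B(s)\ge\varepsilon^2\log^5N$. The same statement holds, with $N=n$, for piecewise constant models with unknown change points.

The conditional expectation in (4) need not be computed. Both theorems remain true, with the same proofs, if it is replaced by the average over the four sign changes $(\pm Z,\pm Z')$ of a single draw. Each pair $(D,\delta)$ then costs at most four least squares fits.

## 3 Some limits to what can be achieved

### 3.1 Deterministic penalties

Consider variable selection with $n=N$ and the canonical basis as design. With $h_D=\log\binom ND$, the minimal penalty of [8] is

$$\operatorname{pen}_{\min}(D)=\varepsilon^2\left(D+2\sqrt{Dh_D}+2h_D\right).$$

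**Proposition 1** *In this setting the following statements hold.*

*(a) Let $K>1$ and $\operatorname{pen}=K\operatorname{pen}_{\min}$. For $N\ge N_0(K)$, some $s$ with $B(s)\ge\varepsilon^2N^{1/3}$ satisfies $\mathbb E_s\|\hat s_{\hat D}-s\|^2\ge\frac12(\log N)\,B(s)$.*

*(b) There are universal constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and any deterministic function $\operatorname{pen}(D)$, some $s$ with $B(s)\ge\varepsilon^2N^{1/3}$ satisfies $\mathbb E_s\|\hat s_{\hat D}-s\|^2\ge(1+c)B(s)$.*

These signals lie well within the range covered by (10). In particular, (7) can improve on the recommended choice $K=2$ by a factor of order $\log N$.

### 3.2 A lower bound for all estimators

One might still expect some estimator to have risk at most $K[B(s)+\varepsilon^2]$, with $K$ universal. This is false, even when only two dimensions compete.

**Theorem 3** *For every $K\ge1$ there are $c>0$ and $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there is a variable selection problem with $\log\log N\le1/\delta$ in which every estimator $\tilde s$ satisfies, for some $s$,*

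$$\mathbb E_s\left[\|\tilde s-s\|^2\right]\ge K\max_{\sigma\in\{\varepsilon,(1+\delta)\varepsilon\}}\ \min_{D\in\{2,3\}}R_D(s,\sigma)+\frac{c\,\varepsilon^2}{\delta}.$$

The choice $\sigma=(1+\delta)\varepsilon$ shows that the order $1/\delta$ in (5) cannot be improved, whatever the estimator and the leading constant. The choice $\sigma=\varepsilon$ shows that a bound of the type (9), valid for all designs, needs a remainder of order at least $\varepsilon^2\log\log N$.

We do not know the exact order of that remainder, which lies between $\varepsilon^2\log\log N$ and $\varepsilon^2(\log N)^{4+o(1)}$. We have not treated an unknown noise level, nor tuned the numerical constants for practical use.

## 4 Proofs

By homogeneity we take $\varepsilon=1$ here and in the Appendix.

### 4.1 An identity for the criterion

For $x,u\in\mathbb R^n$ put

$$q_x(u)=2\langle x,u\rangle-\|u\|^2=\|x\|^2-\|x-u\|^2,\qquad \Phi_D(x)=\max_{u\in U_D-s}q_x(u).$$

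The maximum is attained at $u_D(x)=\hat s_D(s+x)-s$.

Let $Y'$ be $Y_\delta$ or $\widetilde Y_\delta$, and let $x'=Y'-s$. We attach to $x'$ the unobservable vector

$$x^*=(1+\delta)\xi\quad\text{if }Y'=Y_\delta,\qquad\qquad x^*=\xi-\delta v,\ \ v=s-\bar s,\quad\text{if }Y'=\widetilde Y_\delta .$$

In both cases the following two properties hold.

- **(P1)** $\mathbb E[x^*-x'\mid Y]=\delta\xi$.
- **(P2)** $x^*=A+b\zeta$ and $x'=A-b\zeta$, where $\zeta$ is standard Gaussian and independent of $A$, and $b^2\le\delta$. In particular, $x^*$ and $x'$ have the same law.

In the first case, $x^*-x'=\delta\xi-\sqrt{2\delta+\delta^2}\,Z$, which gives (P1). This vector is uncorrelated with $x^*+x'$, which gives (P2) with $b^2=\delta(1+\delta)/2$.

In the second case, write $\xi^\pm=\xi\pm Z$ and $\kappa=\sqrt{2\delta(1-\delta)}$. Then $x^*-x'=\delta\xi^--\kappa Z'$, which gives (P1). This vector has covariance $2\delta I_n$ and is uncorrelated with $\xi^+$. It is also uncorrelated with $A_0=\xi-(\delta\xi^--\kappa Z')/2$, because $\delta-\delta^2-\kappa^2/2=0$. Being jointly Gaussian with $(\xi^+,A_0)$, it is independent of that pair. Since $v$ is a function of $\xi^+$, (P2) holds with $A=A_0-\delta v$ and $b^2=\delta/2$.

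Write $u=u_D(\xi)$. We have $G_D(Y')=\mathbb E[\Phi_D(x')-q_{x'}(u)\mid Y]$, and (P1) gives $\mathbb E[q_{x^*}(u)-q_{x'}(u)\mid Y]=2\delta\langle\xi,u\rangle$. Therefore

$$\|Y-\hat s_D\|^2-\|\xi\|^2+\frac{G_D(Y')}{\delta}=\|u\|^2+\frac1\delta\,\mathbb E\left[\Phi_D(x')-q_{x^*}(u)\ \middle|\ Y\right].\tag{11}$$

The first term on the right is the loss of $\hat s_D$. We shall bound the second from below for all $D$ simultaneously, and from above in expectation for one $D$.

### 4.2 Proofs of Theorems 1 and 2

Both procedures minimize

$$\Gamma_{D,\delta}=\|Y-\hat s_D\|^2-\|\xi\|^2+\frac1\delta\left[G_D(Y')+\frac{16z_{D,\delta}}{\theta}\right]$$

over a set of pairs $(D,\delta)$. In Theorem 1, $\delta$ is fixed and $z_{D,\delta}=2\log(D+2)$. In Theorem 2, $\delta$ is dyadic and $z_{D,\delta}=2\log[(D+2)/\delta]$.

Define

$$T_{D,\delta}=\sup_{u\in U_D-s}\left\{q_{x^*}(u)-\theta\delta\|u\|^2\right\}-\Phi_D(x').$$

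By (11), for every pair,

$$\Gamma_{D,\delta}\ge(1-\theta)\|\hat s_D-s\|^2-\frac1\delta\,\mathbb E\left[\left(T_{D,\delta}-16z_{D,\delta}/\theta\right)_+\ \middle|\ Y\right].$$

By (P2) and Lemma 1, $\mathbb E\exp(\theta T_{D,\delta}/16)\le4$. Since $y_+\le e^{y-1}$, the positive part above has mean at most $64e^{-z_{D,\delta}}/(e\theta)$. Apply the last display to the selected pair, and bound its last term by the sum over all pairs. This yields

$$(1-\theta)\,\mathbb E\|\hat s_{\hat D}-s\|^2\le\inf_{D,\delta}\mathbb E[\Gamma_{D,\delta}]+\frac{64}{e\theta}\sum_{D,\delta}\frac{e^{-z_{D,\delta}}}{\delta}.\tag{12}$$

As $(64/e)(\pi^2/6-1)<16$, the last term is at most $16/(\theta\delta)$ in Theorem 1 and at most $16/\theta$ in Theorem 2.

Now fix a pair and set $u=u_D(\xi)$ and $u^*=u_D(x^*)$. By (P2), $\mathbb E\Phi_D(x')=\mathbb E\Phi_D(x^*)=\mathbb Eq_{x^*}(u^*)$. Since $q_\xi(u^*)\le q_\xi(u)$, we also have

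$$q_{x^*}(u^*)-q_{x^*}(u)\le2\langle x^*-\xi,u^*-u\rangle .$$

Taking expectations in (11) gives

$$\mathbb E[\Gamma_{D,\delta}]\le R_D(s,1)+\Delta+\frac{16z_{D,\delta}}{\theta\delta},\qquad \Delta=\frac2\delta\,\mathbb E\langle x^*-\xi,u^*-u\rangle.\tag{13}$$

*End of the proof of Theorem 1.* Here $\Delta=2\,\mathbb E\langle\xi,u^*-u\rangle$. The inequality $q_\xi(u^*)\le q_\xi(u)$ reads $2\langle\xi,u^*-u\rangle\le\|u^*\|^2-\|u\|^2$. Hence $R_D(s,1)+\Delta\le R_D(s,1+\delta)$, and (5) follows from (12) and (13). □

*End of the proof of Theorem 2.* Here $\Delta=2\,\mathbb E\langle v,u-u^*\rangle$. Conditionally on $\xi^+$, the vector $v$ is fixed, $\xi$ has law $\mathcal N(\xi^+/2,I_n/2)$, and $x^*$ has the same law shifted by $-\delta v$. Let $\mathcal L$ be the density of the second law with respect to the first, evaluated at $\xi$. Then

$$\mathbb E\left[(1-\mathcal L)^2\mid\xi^+\right]=e^{2\delta^2\|v\|^2}-1.$$

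By the Cauchy–Schwarz inequality,

$$\Delta=2\,\mathbb E\left[(1-\mathcal L)\langle v,u\rangle\right]\le2\sqrt{R_D(s,1)}\ \left(\mathbb E\left[\|v\|^2\left(e^{2\delta^2\|v\|^2}-1\right)\right]\right)^{1/2}.$$

Write $\rho=\rho(s)\ge1$ and choose the dyadic $\delta$ with $\rho^{-2/3}/40<\delta\le\rho^{-2/3}/20$. Let $W=\|v\|^2/(96\rho)$. Then $2\delta^2\|v\|^2\le W/2$, and $\mathbb Ee^W\le e$ by Lemma 2. Using $e^y-1\le ye^y$ and $W^2e^{-W/2}\le16e^{-2}$, we get

$$\mathbb E\left[\|v\|^2\left(e^{2\delta^2\|v\|^2}-1\right)\right]\le2(96\delta\rho)^2\,\mathbb E\left[W^2e^{W/2}\right]\le(330\,\delta\rho)^2.$$

Consequently

$$\Delta\le33\,\rho^{1/3}\sqrt{R_D(s,1)}\le\theta R_D(s,1)+273\,\rho^{2/3}/\theta .$$

Finally, $16z_{D,\delta}/(\theta\delta)\le1280\,\theta^{-1}\rho^{2/3}\log[40(D+2)\rho]$. Inserting these bounds in (13) and (12) proves (8). □

### 4.3 Proof of Proposition 1

Put $k_0=\lfloor\sqrt N\rfloor$. Every signal used below has at least $k_0$ coordinates larger than one. For such a signal, $R_D(s,1)\ge k_0/2$ if $D<k_0/2$, because of the bias. Otherwise $R_D(s,1)\ge k_0/(64\Lambda)$ by Lemma 3. So $B(s)\ge N^{1/3}$ for large $N$.

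Recall that $\hat s_D$ keeps the $D$ largest coordinates of $Y$ in absolute value, and that $\hat D$ minimizes $\operatorname{pen}(D)-\|\hat s_D\|^2$.

*Part (a).* Let $k=k_0$ and $L=\log(N/k)\ge\frac12\log N$, and fix $1<\kappa'<\kappa<K$. Let $s$ have $k$ coordinates equal to $\mu=\sqrt{2\kappa L}$ and all others zero. Put $t=\sqrt{2\kappa'L}$.

We first bound the benchmark. The estimator $\hat s_k$ omits as many signal coordinates as it keeps null ones, say $j$. If an omitted signal coordinate has $|Y_i|>t$, so do all the coordinates that are kept. Hence $j$ is at most the number of null coordinates with $|Y_i|>t$ plus the number of signal coordinates with $|Y_i|\le t$. Gaussian tail bounds give $\mathbb Ej\le3ke^{-c'L}$ for some $c'>0$. The loss is at most

$$\sum_{s_i\ne0}\xi_i^2+j(\mu^2+t^2)+\sum_{s_i=0}\xi_i^2\mathbf 1_{|\xi_i|>t}.$$

Therefore $B(s)\le k(1+o(1))$.

Next we bound $\hat D$. We use the inequality $\mathbb P[\chi^2(D)\ge D+2\sqrt{Dx}+2x]\le e^{-x}$ from [8, Lemma 1]. With probability tending to one, $\sum_{s_i\neq0}\xi_i^2\le2k$ and every set $m$ of coordinates satisfies

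$$\sum_{i\in m}\xi_i^2\le\psi(|m|),\qquad \psi(D)=\operatorname{pen}_{\min}(D)+2\sqrt{2D\log N}+4\log N.$$

We work on this event and distinguish two ranges of $D$.

- Let $k/2<D\le k\log N$, and consider a set of $D_1$ signal and $D_2=D-D_1$ null coordinates. Since $h_{D_2}\le D_2L+k$, the sum of $Y_i^2$ over this set is at most
$$\big(\mu\sqrt{D_1}+\sqrt{2k}\big)^2+\psi(D_2)\le2\kappa LD+O(D\sqrt L).$$
On the other hand, $\operatorname{pen}(D)\ge2KD(L-\log\log N)$.

- Let $D>k\log N$. From $\operatorname{pen}_{\min}(D)\ge D+2D\log(N/D)$ we get $\|s\|^2=o(\operatorname{pen}_{\min}(D))$, uniformly in $D$. Hence
$$\|\hat s_D\|^2\le\big(\|s\|+\sqrt{\psi(D)}\big)^2=(1+o(1))\operatorname{pen}_{\min}(D).$$

In both ranges $\|\hat s_D\|^2<\operatorname{pen}(D)$ for large $N$, so dimension zero is preferred to $D$. Thus $\hat D\le k/2$, and the loss is at least $k\mu^2/2=\kappa kL$. Since $\kappa>1$, this proves (a).

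*Part (b).* Fix an integer $J\ge15$ with $\mathbb P[\xi_1^2>15]\ge2/J$. Let $h=\lfloor N/(2J)\rfloor$ and $P_j=\min_{D\ge jh}\operatorname{pen}(D)$ for $1\le j\le J$.

Suppose first that $P_J-P_1\ge6N$, and take $s=(2,\dots,2)$. With probability tending to one, $\|Y\|^2<6N$, which forces $\hat D<Jh\le N/2$. The risk is then at least $(2-o(1))N$, while $B(s)\le R_N(s,1)=N$.

Otherwise some $j\le J-1$ satisfies $P_{j+1}-P_j\le6N/(J-1)\le14h$. Let $s$ have $k=jh$ coordinates equal to $\mu$ and all others zero. As $\mu\to\infty$, we have $R_k(s,1)\to k$, and the selected model eventually contains the support of $s$.

Let $\Sigma(i)$ be the sum of the $i$ largest squared null coordinates of $Y$. Comparing $\hat D$ with a dimension attaining $P_{j+1}$ gives $\Sigma(\hat D-k)\ge\Sigma(h)-14h$. There are at least $N/2$ null coordinates, so $\Sigma(h)\ge15h$ with probability tending to one as $N\to\infty$. By Fatou's lemma, the risk for large $\mu$ is at least $k+(1-o(1))h$. This proves (b) with $c=1/J$. □

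### 4.4 Proof of Theorem 3

The construction uses binary vectors with either $k$ or $k+1$ ones. Knowing the number of ones corrects an isolated ambiguous coordinate, as a parity check would. The benchmark has this information and the statistician does not.

Let $a=\delta^{-1/2}$ and $\alpha=2\varphi(a/2)/a$, where $\varphi$ is the standard normal density. Fix $\beta\in(0,1)$, to be chosen later, and take $a$ large. Define $k$ and $p$ by

$$k+1=\lceil\beta/\alpha\rceil,\qquad p-k=\lceil1/\alpha\rceil .$$

Let $\mathcal C_j$ be the set of vectors of $\{0,a\}^p$ with $j$ nonzero coordinates, and let $\mathcal C=\mathcal C_k\cup\mathcal C_{k+1}$. In $\mathbb R^n=\mathbb R^3\times\mathbb R\times\mathbb R^p$ consider the signals $s_c=(0,t,c)$, $c\in\mathcal C$, where $t$ will be large.

**Step 1: a lower bound for every estimator.** Give mass $1/2$ to each of $\mathcal C_k$ and $\mathcal C_{k+1}$, spread uniformly, and call the two point masses $\pi_0$ and $\pi_1$. As in Assouad's argument, consider two points of $\mathcal C$ that differ only in coordinate $i$. Their errors in that coordinate contribute at least

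$$\frac{a^2}{2}\int\min\{\pi_0\varphi(y),\pi_1\varphi(y-a)\}\,dy$$

to the Bayes risk. There are $\binom pk(p-k)=\binom p{k+1}(k+1)$ such pairs, and no contribution is counted twice. Substituting $y=a/2+z/a$, we find that the Bayes risk is at least

$$\frac{a^2}{4\alpha}\int\min\{\varphi(y),\beta\varphi(y-a)\}\,dy=\frac{a^2}{8}\int\min\{e^{-z/2},\beta e^{z/2}\}\,e^{-z^2/(2a^2)}\,dz\ \ge\ \frac{a^2\sqrt\beta}{3}.\tag{14}$$

The last inequality holds for large $a$, because the integral in $z$ tends to $4\sqrt\beta$.

**Step 2: the design.** Draw independent standard Gaussian vectors $g_c,g'_c$ in the factor $\mathbb R^3$, and let $\tau>0$. To each $c$ attach a *group* of variables:

$$\{g_c,\ g_c+\tau s_c\}\ \text{ if }c\in\mathcal C_k,\qquad \{g_c,\ g_c',\ g_c+g_c'+\tau s_c\}\ \text{ if }c\in\mathcal C_{k+1}.$$

There are $N\le3\cdot2^p$ variables, so $\log\log N\le a^2$ for large $a$.

Almost surely, any set of at most three variables that contains no complete group has linearly independent components in $\mathbb R^3$. Fix such a draw. As $\tau\to0$, the span of $D\in\{2,3\}$ variables converges to a space of dimension $D$. The limit is a subspace $E\subset\mathbb R^3$ if the variables contain no complete group. It has the form $E\oplus\mathbb Rs_c$, with $E\subset\mathbb R^3$, if they contain the group of $c$. The vectors $c$ that occur form the set $\mathcal C^{(2)}=\mathcal C_k$ for $D=2$, and the set $\mathcal C^{(3)}=\mathcal C$ for $D=3$.

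Distinct subspaces are at distinct distances from almost every point. By dominated convergence, $R_D$ therefore tends to the corresponding risk $R_D^0$ of the limiting collection.

Fix $c_0\in\mathcal C$ and $\sigma\in\{1,1+\delta\}$. Take $D=2$ if $c_0\in\mathcal C_k$ and $D=3$ otherwise. Then $s_{c_0}$ belongs to a model of dimension $D$, so the loss is at most $4\sigma^2\|\xi\|^2$ for every $t$. Let $y\sim\mathcal N(c_0,\sigma^2I_p)$ be the last block of the observation, and let $Q\sim\sigma^2\chi^2(3)$ be the squared norm of its first block.

As $t\to\infty$, the subspaces of $\mathbb R^3$ are eventually not selected. The squared distance from the observation to $E\oplus\mathbb Rs_c$ tends to $\|y-c\|^2$ plus a number in $[0,Q]$. Call $c\in\mathcal C^{(D)}$ *eligible* if

$$\|y-c\|^2\le\|y-c'\|^2+Q\qquad\text{for all }c'\in\mathcal C^{(D)}.\tag{15}$$

For large $t$ the selected $c$ is eligible. Splitting the loss into squared bias and projected noise, and applying the reverse Fatou lemma, we obtain

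$$\limsup_{t\to\infty}R^0_D(s_{c_0},\sigma)\le4\sigma^2+\mathbb E\max_{c\text{ eligible}}\|c-c_0\|^2.\tag{16}$$

**Step 3: bounding the benchmark.** Let $2\ell_i$ be the decrease of $\|y-c_0\|^2$ when coordinate $i$ of $c_0$ is switched between $0$ and $a$. The $\ell_i$ are i.i.d. $\mathcal N(-a^2/2,a^2\sigma^2)$ and independent of $Q$. Put $\omega=1/(2\sigma^2)$.

The bound $\mathbb P[\xi_1\ge r+h]\le r^{-1}\varphi(r)e^{-rh}$ holds for $r>0$ and all real $h$. Taking $r=a/(2\sigma)$ and using $a^2(1-\sigma^{-2})\le2$, we get

$$\mathbb P[\ell_i\ge x]\le3\alpha e^{-\omega x}\qquad\text{for all }x\in\mathbb R.$$

Let $I$ be the support of $c_0$, so that $|I|\le2\beta/\alpha$ and $p-|I|\le2/\alpha$. Let $M_1\ge M_2$ be the positive parts of the two largest $\ell_i$ with $i\notin I$. For $x\ge0$,

$$\mathbb P[M_1>x]\le6e^{-\omega x},\qquad\mathbb P[M_2>x]\le18e^{-2\omega x}.\tag{17}$$

For $r=1,2$, let $\nu_r$ be the number of $i\in I$ with $\ell_i\ge-M_r-Q/2$. By independence,

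$$\mathbb E[\nu_r\mid M_1,M_2,Q]\le6\beta\,e^{\omega(M_r+Q/2)}.\tag{18}$$

An eligible $c\ne c_0$ switches off $j\ge1$ coordinates of $I$ and switches on $j$ or $j-1$ others. Thus $\|c-c_0\|^2\le2ja^2$. Suppose $i$ is switched off and $i'$ is switched on. Undoing both gives another element of $\mathcal C^{(D)}$, so (15) implies $\ell_i+\ell_{i'}\ge-Q/2$. If nothing is switched on, then $j=1$, and comparison with $c_0$ gives $\ell_i\ge-Q/2$.

In all cases $\nu_1\ge1$. If $j\ge3$, at least two coordinates are switched on, so one of them has $\ell_{i'}\le M_2$, and then $j\le\nu_2$. Hence

$$j\le2\cdot\mathbf 1_{\nu_1\ge1}+\nu_2 .$$

We have $\mathbb Ee^{\omega Q/2}=2^{3/2}$, and (17) gives $\mathbb Ee^{2\omega M_1/3}\le13$ and $\mathbb Ee^{\omega M_2}\le19$. Combining (18) with $\min(1,x)\le x^{2/3}$ yields $\mathbb P[\nu_1\ge1]\le C\beta^{2/3}$ and $\mathbb E\nu_2\le C\beta$, with $C$ universal.

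There are finitely many pairs $(c_0,\sigma)$. By (16), we can therefore take $t$ large and then $\tau$ small so that, for all of them,

$$\min_{D\in\{2,3\}}R_D(s_{c_0},\sigma)\le C_0\left(1+a^2\beta^{2/3}\right),\tag{19}$$

with $C_0$ universal.

Finally, choose $\beta$ so that $KC_0\beta^{2/3}\le\sqrt\beta/6$. For large $a$, (14) exceeds $K$ times the right-hand side of (19) by at least $a^2\sqrt\beta/12$. Since $a^2=1/\delta$, the theorem follows. □

## Appendix

The first lemma is the reason why the number of models is absent from (12). It rests on suprema restricted to balls, a standard tool for least squares (see for instance Chatterjee [12]). We use Gaussian concentration in the following form [9, Theorem 5.5]: if $\zeta$ is standard Gaussian, $F$ is $L$-Lipschitz and $\mathbb EF(\zeta)=0$, then $\mathbb Ee^{\lambda F(\zeta)}\le e^{\lambda^2L^2/2}$.

**Lemma 1** *Let $V\subset\mathbb R^n$ be nonempty, let $\zeta$ be standard Gaussian and independent of $A$, and let $\theta,\delta>0$ and $b^2\le\delta$. Then*

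$$T=\sup_{u\in V}\left\{q_{A+b\zeta}(u)-\theta\delta\|u\|^2\right\}-\sup_{u\in V}q_{A-b\zeta}(u)$$

*satisfies $\mathbb E\exp(\theta T/16)\le4$.*

*Proof* Condition on $A$. Let $h=32\log2/(\theta^2\delta)$ and $V_j=\{u\in V:\|u\|^2\le jh\}$. For each $j\ge1$ with $V_j\neq\emptyset$, put

$$F_j(\zeta)=\sup_{u\in V_j}q_{A+b\zeta}(u)-\sup_{u\in V_j}q_{A-b\zeta}(u).$$

This function is odd, hence centered, and it is $4\sqrt{\delta jh}$-Lipschitz. Therefore

$$\mathbb E\exp(\theta F_j/16)\le\exp(\theta^2\delta jh/32)=2^j.$$

Every $u\in V$ satisfies $(j-1)h\le\|u\|^2\le jh$ for some $j\ge1$, so $T\le\sup_j\{F_j-\theta\delta(j-1)h\}$. Consequently

$$\mathbb E\exp(\theta T/16)\le\sum_{j\ge1}2^j4^{-(j-1)}=4.\qquad\square$$

The next lemma is an exponential form of the classical risk bound of [7].

**Lemma 2** *The pilot (6) satisfies $\mathbb E\exp\left[\|\bar s-s\|^2/(96\rho(s))\right]\le e$.*

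*Proof* Write $Y^+=s+\sqrt2\,\zeta$ and $v=s-\bar s$. Choose $m_0$ such that $\rho(s)=d^2+w_{D_{m_0}}$, where $s_0=\Pi_{m_0}s$ and $d=\|s-s_0\|$. Let $\chi_m$ be the norm of the projection of $\zeta$ onto $S_m+\mathbb Rs_0$. The definition of $\bar m$ gives

$$\|v\|^2\le d^2+24\left(w_{D_{m_0}}-w_{D_{\bar m}}\right)+2\sqrt2\,\chi_{\bar m}(\|v\|+d).$$

The last term is at most $\|v\|^2/2+d^2+6\chi_{\bar m}^2$. Hence

$$\|v\|^2/48\le\rho(s)+\chi^2_{\bar m}/4-w_{D_{\bar m}}.$$

Since $\mathbb Ee^{\chi_m^2/4}\le2^{(D_m+1)/2}$, summing over $m$ gives

$$\mathbb Ee^{\|v\|^2/48}\le e^{\rho(s)}\sum_{D\ge0}(\sqrt2/e)^{D+1}\le e^{\rho(s)+1}\le e^{2\rho(s)}.$$

Jensen's inequality with exponent $1/(2\rho(s))$ concludes the proof. □

**Lemma 3** *For every $D$ and every $s$, $D\le32\Lambda R_D(s,1)$.*

*Proof* Assume $D\ge1$, and write $R=R_D(s,1)$ and $u=u_D(\xi)$. Let $S_m$ be a model of dimension $D$ closest to $s$. Then

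$$2\,\mathbb E\langle\xi,u\rangle-R=\mathbb E\Phi_D(\xi)\ge\mathbb E\,q_\xi(\Pi_mY-s)=D-d^2(s,U_D)\ge D-R.$$

Let $\chi$ be the largest norm of a projection of $\xi$ onto one of the spaces $S_{m'}+\mathbb Rs$, $m'\in\mathcal M_D$. We have $\langle\xi,u\rangle\le\chi\|u\|$, and Jensen's inequality gives

$$\mathbb E\chi^2\le4\log\left(|\mathcal M_D|\,2^{(D+1)/2}\right)\le4w_D.$$

By the Cauchy–Schwarz inequality, $D^2\le16Rw_D\le32\Lambda DR$. □
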